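# A Short Proof of the Optimality Conditions for Common Information of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*— The common information of a Gaussian vector with positive definite covariance matrix is computed by constrained minimum determinant factor analysis (CMDFA). Moharrer and Wei characterized the CMDFA solution by a condition on a null space. We prove their characterization, together with existence and uniqueness of the solution, by maximizing the product of the coordinates over one compact subset of $\mathbb{R}^n$. The proof takes one scalar derivative and uses the inequality $\log r\le r-1$. It needs no subdifferential, multiplier rule, separation theorem or duality theorem. We then recover the known results for stars and for three variables. For a Gaussian chain with nonzero adjacent correlations, we show that the solution has exactly $n-1$ latent variables.**

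**Keywords:** Factor Analysis, Common Information, Optimality Conditions

## I. Introduction

Wyner's common information [1] measures how much a latent variable must reveal about dependent observations in order to make them conditionally independent. Xu, Liu and Chen [2] studied it for several variables, and Op't Veld and Gastpar [3] expressed the Gaussian case as a determinant maximization. Moharrer and Wei [4] named this program CMDFA. Their main theorem, on which their analysis of graphical models rests, gives a necessary and sufficient condition for a diagonal matrix to be its solution. The smallest case shows what the condition looks like.

*Example 1:* Let $\Sigma$ be the $2\times2$ correlation matrix with correlation $\rho\in(0,1)$, and take the noise covariance $D=(1-\rho)I$. Then $\Sigma-D$ is positive semidefinite, and its null space contains $\mathbf x=[1,-1]'/\sqrt{1-\rho}$. The squared entries of $\mathbf x$ are the reciprocals of the noise variances, and this certifies that $D$ is optimal. In general, one needs a sum of such squared null vectors.

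The difficult direction is to produce these null vectors. The proof in [4] follows the treatment of minimum trace factor analysis in [5]. It uses the subdifferential of the smallest eigenvalue and a nonsmooth Karush–Kuhn–Tucker theorem, and it handles uniqueness separately. One may instead invoke strong duality for determinant maximization [6].

After a matrix inversion, the same program appears in work on permanents. Anari, Gurvits, Oveis Gharan and Saberi [7, Claims 3 and 6] obtain an optimality certificate from semidefinite strong duality, and use such a certificate through the arithmetic–geometric mean inequality. Yuan and Parrilo [8, Lemma 3.2] identify the dual program, again appealing to strong duality. The closest argument to ours is that of Ebrahimnejad, Nagda and Oveis Gharan [9, Claim 3.1]. To bound a permanent, they start from a matrix that maximizes the dual program and deduce primal feasibility from its first-order conditions.

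In this paper we also construct the certificate first, but we do so without a matrix variable. We maximize $\prod_i w_i$ over the convex hull of the entrywise squares of the points on an ellipsoid. The reciprocal of the maximizer is the CMDFA solution, and the points that average to the maximizer give the required null vectors.

The variational step is classical. Moving a maximizer toward a single point is the device of Kiefer and Wolfowitz [10]. The reciprocal relation between product maximizers over polar sets underlies Lozanovskii's factorization [11] and entropy splitting for antiblocking corners [12]. For the trace objective, an approach without Lagrange multipliers was given in [13]. Our contribution is to reduce the whole theorem of [4] to this one step in $\mathbb R^n$.

Section II sets up the problem, Section III states the results, and Section IV concludes. The complete proof of the main theorem is Appendix I. The other appendices contain only applications.

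## II. Problem Formulation

Let $\mathbf X\in\mathbb R^n$ be Gaussian with covariance matrix $\Sigma\succ0$. Its common information is

$$
C(\mathbf X)=\min I(\mathbf X;\mathbf Y)\quad\text{s.t.}\quad X_1,\dots,X_n\text{ are independent given }\mathbf Y. \tag{1}
$$

It is known [3], [4] that $C(\mathbf X)=\frac12\log(|\Sigma|/|D^*|)$, where $D^*$ solves the CMDFA problem

$$
\min_D\ -\log|D|\quad\text{s.t.}\quad D=\operatorname{diag}(\mathbf d)\succ0,\quad \Sigma-D\succeq0. \tag{2}
$$

The number of latent variables in the corresponding factor model is the rank of $\Sigma-D^*$. This is background only, since all our results concern (2).

A matrix satisfying the constraints in (2) is called *feasible*. A prime denotes transposition, $N(\cdot)$ the null space, and $\circ$ the entrywise product. We write $\mathbf x^2=\mathbf x\circ\mathbf x$ and $1/\mathbf d=[1/d_1,\dots,1/d_n]'$, so that

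$$
\mathbf x'D\mathbf x=\mathbf d'\mathbf x^2 .
$$

Besides elementary calculus, the main proof uses two textbook facts.

- The convex hull of a compact subset of $\mathbb R^n$ is compact.
- A symmetric matrix $M$ is positive semidefinite exactly when it is a finite sum of matrices $\mathbf c\mathbf c'$. In that case $\mathbf y'M\mathbf y=0$ implies $M\mathbf y=\mathbf 0$.

## III. Main Results

The first two statements are Theorems 1 and 2 of [4]. They are proved together in Appendix I.

**Theorem 1:** Let $\Sigma\succ0$. A diagonal matrix $D=\operatorname{diag}(\mathbf d)\succ0$ solves (2) if and only if $\Sigma-D$ is positive semidefinite and singular, and there is a matrix $T=[t_{ij}]\succeq0$ with

$$
\frac1{\mathbf d}=\sum_{i=1}^m\sum_{j=1}^m t_{ij}\,\mathbf e_i\circ\mathbf e_j . \tag{3}
$$

Here $\mathbf e_1,\dots,\mathbf e_m$ is any chosen basis of $N(\Sigma-D)$.

**Theorem 2:** For every $\Sigma\succ0$, problem (2) has exactly one solution.

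*Remark 1:* The requirement $\Sigma-D\succeq0$ is implicit in the statement in [4]. It appears in the proof there as $\lambda_{\min}(\Sigma-D)=0$, and it cannot be dropped. In Example 1, the infeasible matrix $(1+\rho)I$ also makes $\Sigma-D$ singular and satisfies (3), with null vector $[1,1]'$.

*Remark 2:* The proofs through [4]–[8] obtain the certificate from a multiplier or duality theorem, which we do not need. One can also assemble a proof without such a theorem from [9, Claim 3.1] and [7, Claim 6]. That route inverts and factors $\Sigma$, rescales the factor, and applies a matrix gradient to feasible directions in the semidefinite cone. It then transfers an inequality between the two Gram matrices of the factor, and must still convert a trace identity into (3). Our proof shares its variational idea, but replaces these steps by the derivative of (8) and the scalar identity (9).

We next derive the remaining theorems of [4].

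### A. Star Structure

The following extends [4, Theorem 3] to all $n$. The extension is due to Hasan, Wei and Moharrer [14], and the same condition occurs for the trace objective [15]. A short derivation is in Appendix II.

**Theorem 3:** Let $n\ge2$ and $|a_i|<1$. Put $D_0=\operatorname{diag}(1-a_i^2)$, $\Sigma=\mathbf a\mathbf a'+D_0$ and $s_i=a_i^2/(1-a_i^2)$. Then $D_0$ solves (2) if and only if

$$
2\max_i\sqrt{s_i}\le\sum_i\sqrt{s_i}. \tag{4}
$$

For $n=3$, this is equivalent to $\sum_{i<j}(s_i-s_j)^2\le\sum_i s_i^2$.

### B. Solutions of Rank $n-1$

When the null space is a line, (3) becomes a system of scalar equations. The case $n=3$ is [4, Theorem 4]. The proof is in Appendix III.

**Theorem 4:** Let $\Sigma\succ0$, let $D$ be feasible, and suppose that $N(\Sigma-D)$ is spanned by $\mathbf v\ne\mathbf 0$. Then $D$ solves (2) if and only if $d_1v_1^2=\dots=d_nv_n^2$.

If moreover $n=3$ and $\Sigma=[\rho_{ij}]$ is a correlation matrix, this holds exactly when $\Delta=(1-d_1)(1-d_2)-\rho_{12}^2$ is nonzero and

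$$
d_3=1+\alpha\rho_{13}+\beta\rho_{23}=\alpha^2d_1=\beta^2d_2, \tag{5}
$$

where

$$
\alpha=\frac{\rho_{12}\rho_{23}-\rho_{13}(1-d_2)}{\Delta},\qquad
\beta=\frac{\rho_{12}\rho_{13}-\rho_{23}(1-d_1)}{\Delta}.
$$

### C. Markov Chain

For a chain, [4, Theorem 5] shows that the rank is $n-1$ or $n-2$. Appendix IV excludes the second value.

**Theorem 5:** Let $n\ge2$, and let $\Sigma$ be the correlation matrix of a Gaussian Markov chain $X_1-\dots-X_n$ whose adjacent correlations satisfy $0<|\rho_{i,i+1}|<1$. Then the solution $D^*$ of (2) satisfies $\operatorname{rank}(\Sigma-D^*)=n-1$.

## IV. Conclusion

For a positive definite covariance matrix, one product maximization in $\mathbb R^n$ yields the CMDFA solution and its certificate together. The certificate rules out every competitor, so existence, uniqueness and both directions of the optimality condition follow from a single argument.

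## Appendix I: Proof of Theorems 1 and 2

Writing $T=\sum_l\mathbf c_l\mathbf c_l'$ and $\mathbf x_l=\sum_i c_{li}\mathbf e_i$ shows that (3) holds for some $T\succeq0$ exactly when

$$
\frac1{\mathbf d}=\sum_l\mathbf x_l^2\qquad\text{for finitely many }\mathbf x_l\in N(\Sigma-D). \tag{6}
$$

Some $\mathbf x_l$ in (6) is nonzero, so (6) already forces $\Sigma-D$ to be singular.

*Step 1: A feasible $D$ satisfying (6) is the unique solution.* For any feasible $\tilde D$,

$$
\sum_i\frac{\tilde d_i}{d_i}=\sum_l\mathbf x_l'\tilde D\mathbf x_l\le\sum_l\mathbf x_l'\Sigma\mathbf x_l=\sum_l\mathbf x_l'D\mathbf x_l=n. \tag{7}
$$

Since $\log r\le r-1$, with equality only at $r=1$, we get

$$
\log|\tilde D|-\log|D|\le\sum_i\Big(\frac{\tilde d_i}{d_i}-1\Big)\le0,
$$

and the first inequality is strict unless $\tilde D=D$.

*Step 2: Some feasible $D$ satisfies (6).* Let $K$ be the convex hull of

$$
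\{\mathbf y^2:\ \mathbf y'\Sigma\mathbf y=n\}.
$$

Because $\Sigma\succ0$, the set $K$ is compact. It lies in the nonnegative orthant and contains a positive multiple of $[1,\dots,1]'$. Hence $\prod_i w_i$ attains its maximum over $K$ at some $\mathbf w$ with positive entries. Put $\mathbf d=1/\mathbf w$ and $D=\operatorname{diag}(\mathbf d)$.

If $\mathbf y'\Sigma\mathbf y=n$, then $(1-t)\mathbf w+t\mathbf y^2\in K$ for $0\le t\le1$. The maximality of $\mathbf w$ gives

$$
\prod_i\big(1+t(d_iy_i^2-1)\big)\le1, \tag{8}
$$

with equality at $t=0$. The derivative at $t=0$, namely $\mathbf y'D\mathbf y-n$, is therefore at most zero. Thus $\mathbf y'D\mathbf y\le\mathbf y'\Sigma\mathbf y$, and by scaling this holds for every $\mathbf y$. So $D$ is feasible.

Now write $\mathbf w=\sum_l\lambda_l\mathbf y_l^2$, where $\lambda_l>0$, $\sum_l\lambda_l=1$ and $\mathbf y_l'\Sigma\mathbf y_l=n$. Then

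$$
\sum_l\lambda_l\,\mathbf y_l'(\Sigma-D)\mathbf y_l=n-\mathbf d'\mathbf w=0. \tag{9}
$$

Every term is nonnegative, so every $\mathbf y_l$ lies in $N(\Sigma-D)$. Hence (6) holds with $\mathbf x_l=\sqrt{\lambda_l}\,\mathbf y_l$.

Step 1 is the sufficiency in Theorem 1. By Step 1, the matrix built in Step 2 is the only solution of (2), and it satisfies (6). This gives the necessity in Theorem 1, and also Theorem 2. ∎

## Appendix II: Proof of Theorem 3

The matrix $D_0$ is feasible, and $N(\Sigma-D_0)=\mathbf a^\perp$. Arrange the $\mathbf x_l$ of (6) as the columns of a matrix with rows $\mathbf v_i$. Then (6) reads

$$
\|\mathbf v_i\|^2=\frac1{1-a_i^2},\qquad\sum_i a_i\mathbf v_i=\mathbf 0.
$$

Such rows exist exactly when there are vectors $\mathbf u_i$ of lengths $\theta_i=\sqrt{s_i}$ that sum to zero. Indeed, take $\mathbf u_i=a_i\mathbf v_i$, and note that $\mathbf v_i$ may be any unit vector when $a_i=0$. The triangle inequality shows that (4) is necessary.

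Conversely, assume (4) and order $\theta_1\ge\dots\ge\theta_n$. Rotate $\mathbf u_2,\dots,\mathbf u_n$ in the plane. The length of their sum takes the value $\theta_2-\theta_3+\theta_4-\cdots\in[0,\theta_1]$ and the value $\theta_2+\dots+\theta_n\ge\theta_1$. By continuity it takes the value $\theta_1$, and we let $\mathbf u_1$ be minus that sum.

For $n=3$, Heron's identity gives

$$
\sum_i s_i^2-\sum_{i<j}(s_i-s_j)^2=(\theta_1+\theta_2+\theta_3)(-\theta_1+\theta_2+\theta_3)(\theta_1-\theta_2+\theta_3)(\theta_1+\theta_2-\theta_3).
$$

If (4) holds, all four factors are nonnegative. Otherwise one is negative and the other three are positive. ∎

## Appendix III: Proof of Theorem 4

Condition (6) says that $1/\mathbf d$ is a positive multiple of $\mathbf v^2$. This is the first claim.

Let $n=3$. If $\Delta=0$, the leading $2\times2$ block of $\Sigma-D$ has a nonzero null vector. Appending a zero gives a null vector of $\Sigma-D\succeq0$. Then $v_3=0$, and the condition fails.

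If $\Delta\ne0$, then $v_3\ne0$, so we may take $v_3=1$. The first two equations of $(\Sigma-D)\mathbf v=\mathbf 0$ give $\mathbf v=[\alpha,\beta,1]'$, and the third gives the first equality in (5). The other two equalities say that $d_iv_i^2$ does not depend on $i$. ∎

## Appendix IV: Proof of Theorem 5

Put $r_i=\rho_{i,i+1}$. Factoring the density along the chain gives

$$
\mathbf x'\Sigma^{-1}\mathbf x=x_1^2+\sum_{i=1}^{n-1}\frac{(x_{i+1}-r_ix_i)^2}{1-r_i^2}.
$$

Hence, for every diagonal $D\succ0$, the matrix $M=D^{-1}-\Sigma^{-1}$ is tridiagonal, with nonzero entries $r_i/(1-r_i^2)$ next to the diagonal. Deleting its first row and last column leaves a triangular matrix with nonzero diagonal, so $\operatorname{rank}M\ge n-1$.

Since $\Sigma-D=\Sigma MD$, we also have $\operatorname{rank}(\Sigma-D)\ge n-1$. By Theorem 1, $\Sigma-D^*$ is singular, so its rank is exactly $n-1$. ∎
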